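# Unicycle Robot Navigation Without a Governor: Rigidity of Feedback Motion and the Exact Basins of Periodic Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe navigation of a kinematic unicycle is often built from a vector field planner for a fully actuated robot, with a reference governor placed between planning and control. When the robot body is not a disk, safety depends on the heading, and the planner must act on poses. In this paper, we determine how much of such a planner can be reproduced by time-invariant feedback without memory. We first prove that its trajectories are rigid. If the planner slips sideways at a pose outside its goal set, then no locally bounded feedback can make all Filippov solutions from a small $\delta$-ball around that pose follow their reference paths to the goal within a pose error of $c\delta$. Here $c>0$ depends only on the planner and the pose, and the order $\delta$ is optimal. We then characterize the basins that continuous feedback can give to a periodic unicycle motion, with reverse driving allowed. They are exactly the basins of fully actuated planners in which the motion satisfies a maximal twisting condition. Turning in place always satisfies this condition. Hence, for any robot shape that can turn freely at its goal position, the entire safe domain of a planner can be retained by smooth feedback. The proofs use three-dimensional contact topology.

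## I. Introduction

Differential drive robots carry shelves, push carts, and pass through doors that are barely wider than their bodies. A convenient way of controlling them is to plan a collision-free vector field for a robot that can move in every direction, and then to make the real robot imitate it. İşleyen, van de Wouw, and Arslan [1] carry this out for a disk-shaped unicycle. They enclose the future closed-loop motion in a simple set, called a feedback motion prediction, and let a reference governor advance along the plan while that set is free of collisions.

In this paper, we ask whether the internal state of a governor is really needed once the plan prescribes the heading as well as the position. Memory turns out to be necessary for reproducing the *trajectories* of any planner that slips sideways away from its goal. It is unnecessary for reproducing the *domain* from which a planner safely reaches a goal position, provided that the robot may reverse.

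### A. Motivation and Relevant Literature

The framework of [1], [2] has been developed through new unicycle controllers and motion bounds [3], [4] and through control barrier corridors [5]. Smooth unicycle feedback can also be built from a planar vector field by aligning the heading with that field [6]. A plan for the position alone leaves the heading at the disposal of the controller, and our impossibility result does not apply to it. A plan for the full pose may demand sideways motion, which a unicycle can only approximate by small parking maneuvers. Such maneuvers can be generated with an auxiliary state [7] or with oscillating inputs [8]. One might expect the robot's own progress to be able to serve as the phase of the oscillation. We show that it cannot.

The standard obstructions to time-invariant feedback originate with Brockett [9] and Coron [10]. They have been extended to discontinuous feedback [11], to general goal sets and safety [12], [13], and to control bundles [14]. These conditions test degrees, Euler characteristics, or homotopy classes of vector fields. They do not detect the obstructions found here. Our first obstruction occurs in a small ball far from the goal, where all nonvanishing vector fields are homotopic. Our second distinguishes between two isotopic neighborhoods of the same periodic motion.

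Contact topology has been applied to nonholonomic gradient flows by Etnyre and Ghrist [15]. The closest predecessor of our rigidity theorem is due to Dimitroglou Rizell and Sullivan [16], who use Bennequin's inequality [17] to show that contact transformations cannot squeeze a Legendrian knot onto a transverse knot. Their argument assumes control of the knot type. A closed-loop flow does not consist of contact transformations, and its trajectories may be tangled at small scales, so we have to recover the knot type from the dynamics. We also use the classical local normal form of Legendrian foliations [18] and a localized version of a twist map of Eliashberg, Kim, and Polterovich [19]. Our construction of feedback rests on the convex surface theory of Giroux [20] and on classification results of Honda [21] and of Honda, Kazez, and Matić [22].

### B. Contributions and Organization of the Paper

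Section II introduces the robot model and the twisting of unicycle motion. Section III proves that a pose planner can be followed with arbitrary accuracy by memoryless feedback, in the sense of Filippov, if and only if it already obeys the no-slip constraint outside its goal set (Theorem 1). Section IV gives a necessary and sufficient condition for an open set to be the basin of a given periodic motion under continuous feedback (Theorem 2), and applies it to safe navigation with an arbitrary robot shape. Section V presents two examples, one of which shows that the rate in Theorem 1 is optimal. Section VI concludes. All proofs are in the Appendix.

## II. Unicycle Dynamics, Planning, & Twisting

In this section, we fix the robot model, define what it means to follow a planner, and introduce the invariant behind both theorems. Standard facts of contact geometry can be found in [23].

### A. Kinematic Unicycle Robot Model

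The pose $q=(x,\theta)$ lies in $M=\mathbb R^2\times S^1$, equipped with its flat metric, and evolves as

$$\dot x=v\,(\cos\theta,\sin\theta),\qquad \dot\theta=\omega ,$$

where $v,\omega\in\mathbb R$. Allowing $v<0$ only strengthens our impossibility results, but our existence results make use of it. The available velocities form the kernel of

$$\alpha=-\sin\theta\,dx_1+\cos\theta\,dx_2 .$$

A curve or vector field annihilated by $\alpha$ is called *admissible* (or Legendrian). The form $\alpha\wedge d\alpha$ never vanishes, and we use it to orient $M$. A *contact map* is a local diffeomorphism that preserves $\ker\alpha$.

Let $E=\mathbb R^2\times\mathbb R$ be the universal cover of $M$, in which the heading is unwrapped. Its axis $\ell=\{0\}\times\mathbb R$ is the motion of turning in place. Put

$$a=x_1\cos\theta+x_2\sin\theta,\qquad b=-x_1\sin\theta+x_2\cos\theta,$$

and let $w=(a,\theta)\in\mathbb R^2\cong\mathbb C$ and $z=b+a\theta/2$. Both $(a,b,\theta)$ and $(w,z)$ are global coordinates on $E$, and

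$$\alpha=db+a\,d\theta=dz+\tfrac12(w_1dw_2-w_2dw_1). \tag{1}$$

Near the origin, $w$ measures driving and turning, and $z$ measures sideways displacement.

### B. Memoryless Feedback and Reference Planners

A *memoryless feedback* is a locally bounded measurable map $u=(v,\omega):M\to\mathbb R^2$. Its closed-loop solutions are understood in the sense of Filippov [24]. They are the ordinary solutions when $u$ is continuous.

A *reference planner* with open domain $\mathcal D\subseteq M$ and compact goal set $\mathcal G\subset\mathcal D$ is a locally Lipschitz vector field $r$ on $\mathcal D$ such that $\mathcal D$ is positively invariant, and $\mathcal G$ is invariant, stable, and attracts all of $\mathcal D$. The planner need not be admissible. The *reference path* $\mathcal R(q)$ is the union of $\mathcal G$ and the forward trajectory of $r$ from $q$.

**Definition 1** *(Following a Planner)* A controller *follows $r$ on $K\subseteq\mathcal D$ with accuracy $\varepsilon$* if every maximal closed-loop solution from every $q\in K$ stays within distance $\varepsilon$ of $\mathcal R(q)$ and comes within distance $\varepsilon$ of $\mathcal G$.

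In the language of [1], the $\varepsilon$-neighborhood of the reference path is then a valid feedback motion prediction for the pose. No requirement is placed on timing.

We use the converse Lyapunov theorem [25] in the following form. If a compact set $\mathcal G$ is asymptotically stable with basin $\mathcal D$ for a continuous vector field, then there is a smooth proper function $f:\mathcal D\to[0,\infty)$ with zero set $\mathcal G$ whose derivative along the field is negative outside $\mathcal G$.

An open set $\mathcal D$ is a *tube* around a smooth embedded circle $L$ if $(\mathcal D,L)$ is diffeomorphic to $(\mathbb R^2\times S^1,\{0\}\times S^1)$. The next lemma goes back to Wilson [26].

**Lemma 1** *(Basins Are Tubes)* If $L$ is asymptotically stable for a continuous vector field, then its basin is a tube around $L$. Conversely, every tube around $L$ is the domain of a reference planner with goal set $L$.

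*Proof.* See Appendix A. ∎

### C. Twisting of Unicycle Motion

The planes $\ker\alpha$ give each embedded admissible curve a framing, called its contact framing. For an admissible knot $K\subset E$, the Thurston–Bennequin number $\operatorname{tb}(K)$ is the linking number of $K$ with its push-off in this framing. Bennequin's inequality [17] states that

$$\operatorname{tb}(K)\le-1\quad\text{for every admissible unknot }K\subset E. \tag{2}$$

Suppose that a compactly supported smooth isotopy carries an admissible curve $\Lambda_0$ to an admissible curve $\Lambda_1$. The intermediate curves need not be admissible. The *gain* of the isotopy is the number of right-handed turns of the contact framing of $\Lambda_1$ relative to the transported contact framing of $\Lambda_0$. For example, removing a small forward–reverse–forward zigzag from the planar path of the robot (a destabilization) has gain $+1$.

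**Definition 2** *(Taut Motion)* A properly embedded admissible line is *taut* if no such isotopy of it has positive gain. An admissible circle $L$ is *taut in a tube* $\mathcal D$ if its lift is a taut line in the universal cover of $\mathcal D$.

**Lemma 2** *(Turning in Place Is Taut)* The axis $\ell$ is taut in $E$. Moreover, for every compact $C\subset E$ there is an admissible unknot $K$ with $\operatorname{tb}(K)=-1$ and $K\cap C=\ell\cap C$.

*Proof.* See Appendix B. ∎

The link with feedback is that a regular family of closed-loop trajectories is, in suitable coordinates, a family of turns in place.

**Lemma 3** *(Straightening of Feedback Motion)* Let $V$ be a smooth nonvanishing admissible vector field on a simply connected contact 3-manifold $U$. Let $P:U\to\mathbb R^2$ be a submersion with $dP(V)=0$. Then there is a smooth $\Theta:U\to\mathbb R$, strictly monotone along trajectories, such that $\Phi=(P,\Theta):U\to E$ is a contact map.

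*Proof.* See Appendix C. ∎

## III. Rigidity of Unicycle Feedback Motion

In this section, we show that memoryless feedback cannot move a whole region of poses sideways while keeping each trajectory narrow. In the coordinates (1), consider the cylinder

$$Q=\{|w|\le10\rho,\ |z|\le20\eta\},\qquad \rho>0,\quad \eta\ge\rho^2 .$$

**Proposition 1** *(No Narrow Sideways Transport)* No memoryless feedback has both of the following properties:

1. No solution stays in $Q$ for all future time.
2. Every solution segment contained in $Q$ satisfies, for $t\le t'$,

$$|w(t')-w(t)|<\rho,\qquad z(t')-z(t)>-\eta. \tag{3}$$

*Proof.* See Appendix D. ∎

A single admissible curve can cross $Q$ from bottom to top and satisfy (3), for instance a thin helix around the $z$-axis. The obstruction appears when such curves must fit together into one flow. Lemma 3 then turns each of them into a taut line, whereas a thin helix has room to unwind.

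**Theorem 1** *(Rigidity of Feedback Motion)* Let $r$ be a reference planner, and let $q_0\in\mathcal D\setminus\mathcal G$ satisfy $\alpha(r(q_0))\ne0$. There are $c,\delta_0>0$ such that, for every $0<\delta\le\delta_0$, no memoryless feedback follows $r$ on the open ball $\mathrm B(q_0,\delta)$ with accuracy $c\delta$.

In particular, $r$ can be followed on $\mathcal D$ with every positive accuracy by memoryless feedback if and only if $\alpha(r)=0$ on $\mathcal D\setminus\mathcal G$.

*Proof.* See Appendix E. ∎

The constants do not depend on the size or regularity of the feedback, so neither high gain nor rapid spatial oscillation helps. By contrast, one scalar state removes the obstruction. This is an instance of the transverse function method of Morin and Samson [7], which we include for comparison.

**Proposition 2** *(One Governor State Suffices)* For every reference planner $r$, compact $K\subset\mathcal D$, and $\varepsilon>0$, there is a locally Lipschitz time-invariant controller with a single internal state $\varphi\in S^1$ that follows $r$ on $K$ with accuracy $\varepsilon$.

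*Proof.* See Appendix F. ∎

Thus the least number of internal states needed for arbitrarily accurate following on compact sets is zero for planners that do not slip outside their goal set, and exactly one for all others.

## IV. Safe Unicycle Navigation Without a Governor

In this section, we leave the trajectories free and prescribe only the domain of attraction.

**Theorem 2** *(Exact Basins of Periodic Motions)* Let $L\subset M$ be a smooth oriented embedded admissible circle, and let $\mathcal D\supset L$ be open. With reverse driving allowed, the following are equivalent:

- **(a)** Some smooth memoryless feedback has $L$ as an asymptotically stable periodic orbit, traversed in the given direction, with basin exactly $\mathcal D$.
- **(b)** Some continuous memoryless feedback has this property.
- **(c)** $\mathcal D$ is the domain of a reference planner with goal set $L$, and $L$ is taut in $\mathcal D$.

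*Proof.* See Appendix G. ∎

Now consider a robot of arbitrary shape among static obstacles, and let $\mathcal F\subseteq M$ be its set of collision-free poses. As in [1], the task is to reach a position $y$ with any heading, so the goal set is the circle $\mathcal G_y=\{y\}\times S^1$. We assume $\mathcal G_y\subset\mathcal F$, that is, the robot can turn in place at the goal.

**Corollary 1** *(No Loss of Safe Domain)* Let a reference planner have goal set $\mathcal G_y$ and domain $\mathcal D\subseteq\mathcal F$. Then there is a smooth proper function $f:\mathcal D\to[0,\infty)$ with zero set $\mathcal G_y$ such that the feedback

$$v=-\cos\theta\,\partial_{x_1}f-\sin\theta\,\partial_{x_2}f,\qquad \omega=-\partial_\theta f \tag{4}$$

keeps the robot in $\mathcal D$, makes $\mathcal G_y$ stable, and brings every pose of $\mathcal D$ asymptotically to the position $y$. The sets $\mathcal M(q)=\{f\le f(q)\}$ are compact collision-free motion predictions that shrink along trajectories.

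*Proof.* See Appendix H. ∎

The last property is the positive inclusion of [1]. No clearance assumption is needed, and $\mathcal D$ may contain narrow slots that can only be left by many reversals.

## V. Illustrative Examples

### A. Moving Straight to the Goal with a Fixed Heading

Consider the planner $r(x,\theta)=(y-x,0)$ with goal set $\mathcal G_y$. Here $|\alpha(r)|$ is the perpendicular goal alignment distance of [1]. Theorem 1 applies at every pose $q_0$ where this distance is nonzero.

For a matching upper bound, let $\mathcal D_\delta$ be the open $\delta$-neighborhood of $\mathcal R(q_0)$. The flow of $r$ does not increase distances. Hence $\mathcal D_\delta$ is positively invariant, and $\mathcal R(q_0)$ lies within $\delta$ of $\mathcal R(q)$ for every $q\in\mathrm B(q_0,\delta)$. By Appendix H, $\mathcal G_y$ is taut in $\mathcal D_\delta$, so Theorem 2 gives a smooth feedback with basin $\mathcal D_\delta$. This feedback follows $r$ on $\mathrm B(q_0,\delta)$ with accuracy $2\delta$.

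For small $\delta$, the best accuracy therefore lies between $c\delta$ and $2\delta$. Up to a constant, memoryless feedback can do no better than to send all the initial poses along one common corridor.

### B. A Patrol Route with a Zigzag

Let the robot drive around a circle, and let $L$ be obtained by inserting one zigzag inside a small ball $U$ of poses. Suppose that a tube around $L$ contains $U$. In its universal cover, removing one copy of the zigzag has gain $+1$, so $L$ is not taut in that tube. By Theorem 2, no continuous feedback can make $L$ an asymptotically stable periodic orbit that attracts all of $U$.

A fully actuated planner can attract all of $U$, because a tube around the original circle that contains $U$ is also a tube around $L$. The unicycle can stabilize $L$ locally: a thin standard neighborhood of $L$ unwraps to a neighborhood of $\ell$ in $E$, so $L$ is taut there. The obstruction therefore limits the size of the basin, although there is no obstruction to local stabilization.

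## VI. Conclusions

In this paper, we show that the trajectories of a pose planner that slips sideways cannot be approximated by memoryless unicycle feedback, while one governor state is enough. We also characterize the basins of periodic motions under continuous feedback. For a goal position at which the robot can turn in place, a unicycle that may reverse loses none of the safe domain of a fully actuated planner.

Theorem 1 concerns all Filippov solutions from all poses of a ball. It makes no claim about convergence from almost every pose or about sampled discontinuous feedback. Theorem 2 is an existence result, and computing the function in (4) from a map is a natural next step. Forward-only versions of Theorem 2 and the corresponding questions for cars and trailers are not treated here.

## References

[1] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Feedback motion prediction for safe unicycle robot navigation," arXiv:2209.12648, 2022.

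[2] A. İşleyen, N. van de Wouw, and Ö. Arslan, "From low to high order motion planners: Safe robot navigation using motion prediction and reference governor," *IEEE Robot. Autom. Lett.*, vol. 7, no. 4, 2022.

[3] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Adaptive headway motion control and motion prediction for safe unicycle motion design," arXiv:2304.02760, 2023.

[4] A. Tarshahani, A. İşleyen, and Ö. Arslan, "Total turning and motion range prediction for safe unicycle control," arXiv:2311.12532, 2023.

[5] Ö. Arslan and N. Atanasov, "Control barrier corridors: From safety functions to safe sets," arXiv:2603.06494, 2026.

[6] A. Amiri, B. Sakcak, and S. M. LaValle, "Planning smooth and safe control laws for a unicycle robot among obstacles," arXiv:2604.17212, 2026.

[7] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: The transverse function approach," *IEEE Trans. Autom. Control*, vol. 48, no. 9, 2003.

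[8] V. Grushkovskaya and A. Zuyev, "Stabilization of non-admissible curves for a class of nonholonomic systems," arXiv:1904.07052, 2019.

[9] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, 1983.

[10] J.-M. Coron, "A necessary condition for feedback stabilization," *Syst. Control Lett.*, vol. 14, 1990.

[11] E. P. Ryan, "On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback," *SIAM J. Control Optim.*, vol. 32, 1994.

[12] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[13] M. D. Kvalheim, "Obstructions to asymptotic stabilization," arXiv:2205.07840, 2022.

[14] W. Jongeneel, M. Scolamiero, and K. H. Johansson, "On necessary conditions for feedback stabilizability when the control space is a fiber bundle," arXiv:2611.12143, 2026.

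[15] J. Etnyre and R. Ghrist, "Gradient flows within plane fields," *Comment. Math. Helv.*, vol. 74, 1999.

[16] G. Dimitroglou Rizell and M. G. Sullivan, "$C^0$-limits of Legendrian knots and contact non-squeezing," arXiv:2201.04579, 2022.

[17] D. Bennequin, "Entrelacements et équations de Pfaff," *Astérisque*, vol. 107–108, 1983.

[18] M.-Y. Pang, "The structure of Legendre foliations," *Trans. Amer. Math. Soc.*, vol. 320, 1990.

[19] Y. Eliashberg, S. S. Kim, and L. Polterovich, "Geometry of contact transformations and domains: Orderability versus squeezing," *Geom. Topol.*, vol. 10, 2006.

[20] E. Giroux, "Convexité en topologie de contact," *Comment. Math. Helv.*, vol. 66, 1991.

[21] K. Honda, "On the classification of tight contact structures I," *Geom. Topol.*, vol. 4, pp. 309–368, 2000.

[22] K. Honda, W. H. Kazez, and G. Matić, "Convex decomposition theory," arXiv:math/0102022, 2001.

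[23] H. Geiges, *An Introduction to Contact Topology*. Cambridge Univ. Press, 2008.

[24] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[25] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions," *ESAIM Control Optim. Calc. Var.*, vol. 5, 2000.

[26] F. W. Wilson, "The structure of the level surfaces of a Lyapunov function," *J. Differential Equations*, vol. 3, 1967.

## Appendix: Proofs

### A. Proof of Lemma 1

Let $f$ be a smooth proper Lyapunov function on the basin $\mathcal D$. It has no critical point outside $L$. A suitable positive multiple of $-\nabla f$ generates a complete smooth flow on $\mathcal D$. This flow fixes $L$ and eventually moves each compact set into any given neighborhood of $L$.

Flowing a small closed tubular neighborhood backward gives closed tubular neighborhoods $N_0\subset\operatorname{int}N_1\subset N_1\subset\cdots$ of $L$ that exhaust $\mathcal D$. By uniqueness of tubular neighborhoods, each layer $N_{j+1}\setminus\operatorname{int}N_j$ is diffeomorphic to $T^2\times[0,1]$. Hence $\mathcal D$ is a tube.

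For the converse, contract the factor $\mathbb R^2$ linearly. ∎

### B. Proof of Lemma 2

By (1), an admissible curve is recovered from its front in the $(\theta,b)$-plane through $a=-db/d\theta$. Take a closed front with two cusps and no crossings such that, for $|\theta|\le R$, its lower branch is $b=0$ and its upper branch has $b>R$. This is an unknot $K$ with $\operatorname{tb}(K)=-1$, and it agrees with $\ell$ on $C$ when $R$ is large.

Given an isotopy of $\ell$ with gain $g$, let $C$ contain a neighborhood of its support. The isotopy carries $K$ to an admissible unknot with Thurston–Bennequin number $-1+g$. Thus $g\le0$ by (2). ∎

### C. Proof of Lemma 3

The form $\alpha$ is nonzero and vanishes on $\ker dP=\mathbb RV$. Since $U$ is simply connected, there are smooth functions $\lambda>0$ and $\Theta$ with

$$\alpha=\lambda(-\sin\Theta\,dP_1+\cos\Theta\,dP_2).$$

Then $0\ne\alpha\wedge d\alpha=\pm\lambda^2\,dP_1\wedge dP_2\wedge d\Theta$. Therefore $\Phi$ is a contact map and $d\Theta(V)\neq0$. ∎

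### D. Proof of Proposition 1

Suppose that such a feedback exists. Rescale $w$ by $\rho$ and $z$ by $\eta$. We may then take $\rho=\eta=1$ in the definition of $Q$ and in (3), with the contact form

$$\alpha=dz+\tfrac{\kappa}{2}|w|^2\,d(\arg w),\qquad 0<\kappa\le1 .$$

We construct an admissible unknot that violates (2).

*Step 1: Smoothing.* Mollify the two inputs to obtain smooth admissible fields $V_k$ that are uniformly bounded on $Q$. Uniform limits of their trajectories are Filippov solutions [24, Ch. 2].

If segments of $V_k$ in $Q$ had durations tending to infinity along a subsequence, the Arzelà–Ascoli theorem would give a solution that stays in $Q$ forever. So these durations are uniformly bounded for large $k$. If segments violating (3) existed for infinitely many $k$, a limit segment would also violate (3). We may therefore fix a smooth admissible field $V$ whose segments in $Q$ have bounded duration and satisfy (3). In particular, $V\ne0$ on $Q$.

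*Step 2: A cross-section.* Put $U_j=\{|w|<10-j,\ |z|<20-j\}$. Call a maximal trajectory segment in $U_0$ a *passage*. Two facts follow from (3):

- A passage that meets $U_1$ starts on the bottom face of $Q$ and ends on its top face.
- If two points of a passage lie in $U_{j+1}$, the piece between them lies in $U_j$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $q\in U_1$, let $q(t)$, $t_-<t<t_+$, be its passage with $q(0)=q$, and set

$$\tau(q)=\int_{t_-}^0\chi(z(t))\,dt-\int_0^{t_+}\bigl(1-\chi(z(t))\bigr)\,dt .$$

By (3), the first integrand vanishes before any time at which $z<-2$, and the second vanishes after any time at which $z>2$. The limits can thus be replaced by locally constant ones, so $\tau$ is smooth. Moreover, $\tau(q(t))=\tau(q)+t$ whenever $q(t)\in U_1$. Again by (3), $\tau>0$ where $z\ge2$, and $\tau<0$ where $z\le-2$.

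Hence $\Sigma=\tau^{-1}(0)$ is a smooth surface that is closed in $U_1$, contained in $\{|z|<2\}$, and transverse to $V$. It meets each passage at most once. A passage through $q\in U_2$ stays in $\{|w|<9\}$, and between its first visits to $z=-2$ and $z=2$ it stays in $U_1$. It therefore meets $\Sigma$ exactly once, at $\pi(q)=q(-\tau(q))$. The map $\pi:U_2\to\Sigma$ is a submersion.

*Step 3: Straightening.* No component of $\Sigma$ is compact. Otherwise it would bound a compact region of $U_1$ that is forward or backward invariant, contradicting the bound on durations. Each component thus has universal cover $\mathbb R^2$. Since $U_2$ is simply connected, $\pi$ lifts to a submersion $P:U_2\to\mathbb R^2$, which we normalize by $P(0)=0$. Lemma 3 gives a contact map $\Phi=(P,\Theta):U_2\to E$.

If $q,q'\in U_3$ and $P(q)=P(q')$, then $q$ and $q'$ lie on one passage. Conversely, the piece of a passage between two points of $U_3$ lies in $U_2$, so $P$ is constant and $\Theta$ is strictly monotone along it. It follows that $\Phi$ embeds $U_3$ and that

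$$\Phi^{-1}(\ell)\cap U_3=\gamma\cap U_3, \tag{5}$$

where $\gamma$ is the passage through the origin. Note that $\gamma\subset\{|w|<1\}$.

*Step 4: A meridian.* Let $\Delta=\{|w|\le2,\ z=0\}$ and $m=\partial\Delta$. The curve $\gamma$ may cross $\Delta$ many times. We claim that $\Phi(m)$ is nevertheless isotopic in $E\setminus\ell$ to a round circle around $\ell$.

Choose a regular value $s\in(2,3)$ of $|w|$ on $\Sigma$. The compact oriented surface $\Sigma\cap\{|w|\le s\}$ meets $\gamma$ once, transversally. Since $\gamma$ runs from bottom to top inside $\{|w|<1\}$, this intersection number equals, up to sign, the total winding number of $w$ along the boundary of the surface. Hence one boundary circle $m'$ is essential in the cylinder $\{|w|=s,\ |z|<2\}$. It is isotopic to $m$ inside $\{2\le|w|\le3,\ |z|<2\}$, which misses $\gamma$.

Because $\pi$ is the identity on $m'$, the map $P$ embeds $m'$ in $\mathbb R^2\setminus\{0\}$. So $\Phi(m')$ is the graph of a function over a Jordan curve. By (5), its linking number with $\ell$ is, up to sign, the intersection number of $\gamma$ with $\Delta$, namely $\pm1$. The Jordan curve therefore surrounds $0$. Flattening the graph and then rounding the Jordan curve proves the claim.

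Let $N=\{|w|\le2,\ |z|\le15\}\subset U_3$. By Lemma 2, there is an admissible unknot $K$ with $\operatorname{tb}(K)=-1$ that agrees with $\ell$ on a compact neighborhood of $\Phi(N)$ and of the isotopy just constructed. Thus $\Phi(m)$ is a meridian of $K$.

*Step 5: Twisting.* Choose a smooth function $h$ with $|h'|\le1/4$ that equals $0$ for $z\le-13$ and $2\pi$ for $z\ge13$. This is possible because $26/4>2\pi$. On $\{|w|\le1\}$ define

$$\Psi_\pm(w,z)=\left(\frac{e^{\pm ih(z)}\,w}{\sqrt{1\mp\kappa h'(z)|w|^2/2}},\ z\right).$$

The expression under the root is at least $7/8$. Each $\Psi_\pm$ is an embedding into $\{|w|<2\}$ that equals the identity for $|z|\ge13$, and substitution gives

$$\Psi_\pm^*\alpha=\frac{\alpha}{1\mp\kappa h'(z)|w|^2/2}.$$

Replace the part $\Phi(\gamma\cap N)$ of $K$ by $\Phi(\Psi_\pm(\gamma\cap N))$. This produces admissible knots $K_\pm$, and the replacement carries the contact framing of $K$ to that of $K_\pm$.

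Letting $\kappa$ tend to $0$ in the formula for $\Psi_\pm$ deforms it, through embeddings fixed near the ends of $N$, to $(e^{\pm ih(z)}w,z)$. As framed knots, $K_\pm$ are therefore obtained from $K$ by the two opposite full twists along the disk $\Phi(\Delta)$. Such a twist is a $\pm1$ surgery on the unknot $\Phi(m)$, so its result depends only on the isotopy class of $\Phi(m)$ in the complement of $K$. By Step 4, this is the class of a meridian.

A full twist along a meridian preserves the knot type and changes the framing by one, with opposite signs for the two twists. Hence one of $K_\pm$ is an unknot with $\operatorname{tb}=0$, contradicting (2). ∎

### E. Proof of Theorem 1

Rigid motions of the plane and the reflection $(x_1,x_2,\theta)\mapsto(x_1,-x_2,-\theta)$ preserve the metric and $\ker\alpha$. We may thus assume that $q_0=0$ and $\alpha(r(q_0))>0$. At $q_0$ we have $\alpha=dz$, and the derivative of the chart $(w,z)$ is an isometry. Choose a closed ball $B_0\subset\mathcal D\setminus\mathcal G$ around $q_0$ on which the chart is $2$-bi-Lipschitz and, for some $C>0$,

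$$dz(r)>0,\qquad |dw(r)|\le C\,dz(r). \tag{6}$$

A Lyapunov function of $r$ decreases by at least a fixed positive amount along any trajectory from the concentric ball of half the radius to $\partial B_0$. Choose a still smaller concentric ball $B_1$ on which it varies by less than this amount. Then every segment of a reference trajectory with both ends in $B_1$ lies in $B_0$.

Given $\varepsilon>0$, set $\eta=3\varepsilon$ and $\rho=(122C+3)\varepsilon$. The associated cylinder $Q$ lies in $\mathrm B(q_0,C'\varepsilon)$, where $C'$ is independent of small $\varepsilon$. For small $\varepsilon$ we also have $\eta\ge\rho^2$, and the closed $\varepsilon$-neighborhood of $Q$ lies in $B_1$.

Suppose that a feedback follows $r$ on $Q$ with accuracy $\varepsilon$. Every solution from $Q$ comes within $\varepsilon$ of $\mathcal G$, and so leaves $Q$. Let $q,q'\in Q$ occur in this order on a solution. Some $q''\in\mathcal R(q)$ is within $\varepsilon$ of $q'$. It lies in $B_1$, so it is reached from $q$ by a reference segment inside $B_0$. By (6),

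$$0\le z(q'')-z(q)\le40\eta+2\varepsilon=122\varepsilon,\qquad |w(q'')-w(q)|\le122C\varepsilon .$$

Consequently $z(q')-z(q)\ge-2\varepsilon>-\eta$ and $|w(q')-w(q)|\le(122C+2)\varepsilon<\rho$. This contradicts Proposition 1 and proves the first assertion with $c=1/C'$.

For the converse in the second assertion, suppose that $\alpha(r)=0$ outside $\mathcal G$. Multiply $r$ by a smooth function that is positive on $\mathcal D\setminus\mathcal G$, vanishes on $\mathcal G$, and decays fast enough at $\partial\mathcal D$ for the product to extend continuously by zero. The resulting feedback traces the reference paths exactly and converges to $\mathcal G$. ∎

### F. Proof of Proposition 2

Identify $M$ with the group of planar rigid motions. Both $\alpha$ and the metric are left-invariant. For small $s>0$, let $\sigma(\varphi)$ be the pose with coordinates $(w,z)=(se^{i\varphi},0)$. By (1), $\alpha(\sigma')=s^2/2$.

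Define the governor pose $p=q\,\sigma(\varphi)^{-1}$, and let $\xi(q,\varphi)$ be the right translate of $r(p)$ by $\sigma(\varphi)$. Apply

$$\dot\varphi=-\frac{2}{s^2}\,\alpha(\xi),\qquad \dot q=\xi+\dot\varphi\;p\,\sigma'(\varphi).$$

Then $\alpha(\dot q)=0$, so this defines unicycle inputs that depend only on $(q,\varphi)$. Differentiating $q=p\,\sigma(\varphi)$ gives $\dot p=r(p)$. The distance between $q$ and $p$ is $O(s)$ at all times.

By asymptotic stability and continuous dependence on initial conditions, $\mathcal R(\cdot)$ is continuous in the Hausdorff distance. It is therefore uniformly continuous on a compact neighborhood of $K$, and a small $s$ gives accuracy $\varepsilon$. ∎

### G. Proof of Theorem 2

The implication (a)⇒(b) is immediate.

**(b)⇒(c).** By Lemma 1, $\mathcal D$ is a tube and a planner domain. Let $f$ be a smooth proper Lyapunov function for the closed loop. Let $t:\mathcal D\to S^1$ be the tube coordinate, oriented along the motion. For small $c>0$, the closed-loop field increases $t$ on $\{f\le c\}$.

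There is a *smooth* admissible field $V$ on $\mathcal D$ that is tangent to $L$ and satisfies

$$dt(V)>0\ \text{ on }\{f\le c\},\qquad df(V)<0\ \text{ on }\{f\ge c\}.$$

Indeed, these conditions are convex. They are met near $L$ by an admissible extension of the tangent field of $L$, and near any other point by freezing the inputs. A partition of unity combines these local choices. After multiplication by a positive function, $V$ is complete on $\mathcal D$.

Lift the flow to the universal cover $\widetilde{\mathcal D}\cong\mathbb R^3$. Each compact set enters $\{f\le c\}$ in bounded time, after which the lifted coordinate $t$ grows at a rate bounded below. The flow is therefore a proper, and hence free, action of $\mathbb R$. Its orbit space is a contractible surface, and so is diffeomorphic to $\mathbb R^2$.

Let $P$ be the quotient map, normalized so that the lift $\widetilde L$ equals $P^{-1}(0)$. Each fiber of $P$ is a single trajectory. Lemma 3 thus gives a contact embedding $\Phi:\widetilde{\mathcal D}\to E$ with $\Phi^{-1}(\ell)=\widetilde L$. Any compactly supported isotopy of $\widetilde L$ transfers to one of $\ell$ with the same gain. By Lemma 2, $L$ is taut in $\mathcal D$.

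**(c)⇒(a).** We show that tautness gives $\mathcal D$ a rotational symmetry, which reduces the design to a planar problem.

A surface is *convex* if it is transverse to a vector field whose flow preserves $\ker\alpha$. Its *dividing set* is the set where that field is admissible. The contact structure of $M$ is tight by Bennequin's theorem, so the following results apply.

- **(F1)** [20], [21, Secs. 3.1–3.2]. Every embedded torus can be perturbed to be convex, and its dividing set then consists of parallel essential circles. A further $C^0$-small isotopy puts it in *standard form*: it is the torus $\{s=0\}$ in local coordinates with contact form $\sin(n\sigma)\,dt+\cos(n\sigma)\,ds$, and the $t$-circles are parallel to the dividing set. The admissible $\sigma$-circles, called *rulings*, may be given any class that meets the $t$-circles once. Along the circles $\sin n\sigma=0$, called *divides*, the contact planes are tangent to the torus. Finally, a convex disk with admissible boundary has no closed dividing curve.
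- **(F2)** [21, Sec. 4]. In a solid torus with convex boundary, measure the slope of dividing curves in meridians per longitude, with right-handed twisting positive. Every convex torus parallel to the boundary has slope at most that of the boundary.
- **(F3)** [21, Thm. 2.2(4)], [22, Prop. 2.3]. Let $A$ be an annulus. Suppose that the boundary tori of $A\times S^1$ are in standard form, with vertical divides and horizontal rulings, and that all convex tori parallel to the boundary have the same slope. Then the contact structure is isotopic, relative to the boundary, to an $S^1$-invariant one.

*Step 1: All slopes are zero.* Let a convex torus $T\subset\mathcal D$ bound a tubular neighborhood of $L$, and put it in standard form. Write the class of its divides as $k\lambda+g\mu$ with $k\ge0$, where $\mu$ is the meridian and $\lambda$ is the longitude given by the contact framing of $L$.

We have $k\ne0$, since a meridional divide would lift to an unknot in $E$ with $\operatorname{tb}=0$. A thin standard neighborhood of $L$ has slope $0$, so (F2) gives $g\ge0$.

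In the $k$-fold cover of $\mathcal D$, a divide lifts to a longitude $L'$ of class $\lambda_k+g\mu$, where $\lambda_k$ is the contact longitude of the lift $L_k$ of $L$. The contact framing of $L'$ is its torus framing. Sliding $L_k$ across an annulus to $L'$ is thus a compactly supported isotopy with gain $g$.

Lift this isotopy to $\widetilde{\mathcal D}=\mathbb R^2\times\mathbb R$, with the last coordinate $t$ scaled so that the lift has period $1$. Multiply its generating field by $\chi(t)\chi(n-t)$, where $\chi$ is the cutoff of Appendix D and $n$ is a large integer. Displacements are uniformly bounded. The new isotopy therefore carries $\widetilde L$ to a line that agrees with $\widetilde L$ at both ends and with the lift of $L'$ in the middle. The two transition arcs are independent of $n$ up to translation.

Make these two arcs admissible by a $C^0$-small isotopy relative to their ends [23, Sec. 3.3], using the same choice for all large $n$. Increasing $n$ by one inserts one more period of $L'$, so the total gain is $ng+\text{const}$. Tautness forces $g\le0$. Hence $g=0$.

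*Step 2: A rotational symmetry.* Near $L$ there are coordinates $(z,p,t)$ with contact form $dz-p\,dt$ and $L=\{z=p=0\}$ [23, Sec. 2.5].

Take a Jordan curve around the origin of the $(z,p)$-plane that is symmetric under $p\mapsto-p$, crosses $p=0$ exactly twice, in the direction of $\partial_p$, and satisfies $\oint dz/p=0$. Such a curve exists: its upper arc has a net displacement to the left, and the resulting negative contribution can be canceled by a stretch that runs to the right at a small height. The integral is invariant under scaling, so the curve can be made arbitrarily small.

On the torus over this curve, the contact form is $-p\,d(t-F)$, where $dF=dz/p$. This torus is thus in standard form with meridional rulings. It bounds an $S^1$-invariant neighborhood $N_0$ of $L$.

Extend $N_0$ to an exhaustion $N_0\subset N_1\subset\cdots$ of the tube $\mathcal D$ by closed tubular neighborhoods of $L$. By (F1) and Step 1, each $\partial N_j$ can be put in standard form with meridional rulings. By Step 1, every layer $N_{j+1}\setminus\operatorname{int}N_j$ satisfies the hypothesis of (F3).

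The contact germ along a surface is determined by its characteristic foliation [20], so the invariant models of the layers can be glued along the invariant standard models of their boundary tori. This identifies $\mathcal D$ with $\mathbb R^2\times S^1$ and $L$ with $\{o\}\times S^1$, with contact form

$$\beta+\nu\,dt .$$

Here $\beta$ is a 1-form and $\nu$ is a function on $\mathbb R^2$, with $\nu(o)=0$.

On $\Gamma=\{\nu=0\}$ the contact condition reads $\beta\wedge d\nu\ne0$. So $\Gamma$ is a properly embedded 1-manifold, and $\ker\beta$ is transverse to it. A closed component of $\Gamma$ would be a closed dividing curve on a horizontal meridian disk of some $N_j$, contrary to (F1). Thus $\Gamma$ is a locally finite union of disjoint properly embedded lines.

*Step 3: A planar field.* We construct a smooth field $Y$ on $\mathbb R^2$ for which $o$ is globally asymptotically stable and $\beta(Y)=0$ on $\Gamma$.

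Let $\Gamma_0$ be the line through $o$. Choose a closed strip around it that is disjoint from the other lines. Give it new coordinates $(z,p)\in\mathbb R\times[-2,2]$ such that $o=(0,0)$, $\Gamma_0=\{p=0\}$, and $\partial_p$ spans $\ker\beta$ along $\Gamma_0$. On and near $S=\{|p|\le1\}$, define $Y$ by

$$\dot z=p,\qquad \dot p=-p-\tfrac12\tanh z. \tag{7}$$

This field points strictly into $S$ along $\partial S$, and $\beta(Y)=0$ on $\Gamma_0$. The function $\frac12(p^2+\log\cosh z)$ is proper on $S$ and has derivative $-p^2$. By LaSalle's principle, $o$ is asymptotically stable and attracts all of $S$.

Near each other line of $\Gamma$, choose $Y$ so that, on the line, it spans $\ker\beta$ and points toward the side containing $o$. These lines and $\partial S$ cut the plane into regions whose adjacency graph is a tree rooted at $S$. Each region $R\neq S$ has exactly one boundary line that separates it from $o$, which we call its exit.

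The region $R$ is simply connected, because no unbounded line can lie inside a Jordan curve of $R$. Its closure is therefore diffeomorphic to a closed disk with a closed subset of the boundary removed. Equivalently, it is diffeomorphic to

$$(\mathbb R\times(0,1])\ \cup\ (J\times\{0\}),\qquad J\subseteq\mathbb R\text{ open},$$

with the exit corresponding to $\mathbb R\times\{1\}$.

The field chosen so far points out of $R$ at the exit and into $R$ along its other boundary lines. By uniqueness of collars, the diffeomorphism can be chosen to carry this field to the unit upward field near the boundary. Define $Y$ on all of $R$ as the pullback of the unit upward field.

The resulting field $Y$ is smooth. Each trajectory crosses a region in time at most $1$ and then enters the parent region. It thus reaches $S$ after finitely many crossings and converges to $o$.

*Step 4: The feedback.* Set

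$$V=Y-\frac{\beta(Y)}{\nu}\,\partial_t .$$

The quotient is smooth, because $\beta(Y)$ vanishes on $\Gamma$ and $0$ is a regular value of $\nu$. The field $V$ is admissible and projects to $Y$. Hence $L$ is asymptotically stable and attracts all of $\mathcal D$.

By (7) and the identity $\beta(\partial_p)=0$ on $\Gamma_0$, the $\partial_t$-component of $V$ on $L$ is the value of $-\beta(\partial_z)/\partial_p\nu$ at $o$, which is nonzero. So $L$ is a periodic orbit. Replacing the coordinate $z$ by $-z$ in Step 3 reverses its direction, so either orientation can be obtained.

Finally, multiply $V$ by a positive smooth function on $\mathcal D$ that decays fast enough at $\partial\mathcal D$ for the product to extend smoothly by zero to $M$. Forward trajectories have compact closure in $\mathcal D$, so their convergence is unaffected. The resulting feedback has basin exactly $\mathcal D$. ∎

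### H. Proof of Corollary 1

Translate $y$ to the origin. By Lemma 1, $\mathcal D$ is a tube around $\mathcal G_y$. This circle generates the fundamental groups of both $\mathcal D$ and $M$. The preimage of $\mathcal D$ in $E$ is therefore its universal cover, and $\mathcal G_y$ lifts to $\ell$. By Lemma 2, $\mathcal G_y$ is taut in $\mathcal D$.

Theorem 2 gives a smooth admissible field $V$ that stabilizes $\mathcal G_y$ with basin $\mathcal D$. Let $f$ be a smooth proper Lyapunov function for it. Since $df(V)<0$ outside $\mathcal G_y$, the two inputs in (4) never vanish together there. Under (4), we thus have $\dot f=-v^2-\omega^2<0$ outside $\mathcal G_y$. The sublevel sets of $f$ are compact subsets of $\mathcal D\subseteq\mathcal F$, and all the assertions follow. ∎
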